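# Efficient Standard Errors for Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper finds, to second order and with sharp constants, the standard error that gives the shortest confidence interval around the Nadaraya-Watson estimator. We assume Gaussian errors, a piecewise polynomial kernel, mean and variance functions with Hölder exponents above $d/2$, and a smoothing bias no larger than the standard deviation. The comparison covers all intervals with shift-invariant length that keep their level over a $\beta$-Hölder class of variance functions. At constant variance, the least excess length over the known-variance interval is of order $\min\{(nh^d)^{-1},n^{-\beta/(\beta+d)}\}$ standard deviations. It is attained by a new standard error, which projects the sandwich weights onto a Hölder ball. The sandwich weights themselves attain it if and only if the limit of $nh^{d+\beta}$ reaches an explicit threshold. For the conditional mean of the estimator, and a larger class of regression functions, the bounds extend to all confidence sets and we also obtain the minimax constant.

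**KEYWORDS** Nonparametric Regression; Sandwich Estimator; Second-Order Efficiency; Confidence Intervals

## 1. Introduction

A standard error is computed in order to form a confidence interval. It is therefore natural to rank standard errors by the length of the interval that they need in order to cover.

Consider the model

$$Y_i=m(X_i)+\epsilon_i,\qquad \epsilon_i=\sigma(X_i)Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^d$ has density $f$ and the $Z_i$ are i.i.d. $N(0,1)$, independent of the regressors. Let $\hat m(x)$ be the Nadaraya-Watson (NW) estimator with kernel $K$ and bandwidth $h$, and put $N=nh^df(x)$.

Chu, Jacho-Chávez and Linton (2020), henceforth CJL, derive the limit distributions of five estimators of its asymptotic variance $v(x)$. They find no general ranking. Under Gaussian errors a doubly smoothed estimator has the least variance for the usual non-uniform kernels, and they favour it over the sandwich estimator. This leaves open whether a best standard error exists, and how much it should smooth.

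We answer both questions in model (1.1), for piecewise polynomial kernels, Hölder exponents above $d/2$, and a bias no larger than the standard deviation. Competing intervals must keep their level over a $\beta$-Hölder class of variance functions. Their length may be any statistic that is unchanged when the data are shifted in the direction that moves only $\hat m(x)$.

1. Theorem 1 gives the least excess length at constant variance and a standard error that attains it. The weights of this standard error are the least squares projection of the sandwich weights onto a Hölder ball.
2. Theorem 2 gives the exact threshold for $Nh^\beta$ beyond which smoothing cannot help. If $Nh^\beta\to\infty$, the sandwich weights are optimal simultaneously at all interior variance functions that meet the bias restriction.
3. Theorem 3 takes the conditional mean of $\hat m(x)$ as the target and enlarges the class of means. It extends the bounds to arbitrary confidence sets and gives the minimax constant.
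4. Theorem 4 shows, for the same target, that double smoothing can lose a power of $n$. If $\beta\ge2$ and $h\asymp n^{-1/(d+4)}$, its excess length is at least of order $N^{-1/2}$, whereas $O(N^{-1})$ is attainable.

### 1.1. Literature Review

Kauermann and Carroll (2001) quantify the variability of White's (1980) estimator. Welch (1947) and Bell and McCaffrey (2002) correct for such variability through degrees of freedom. For kernel regression, Hall (1992) and Calonico et al. (2018, 2022) expand the coverage of given studentized statistics. The latter two papers show that asymptotic variance formulas can add coverage error, and Theorem 4 is in that spirit. These works do not bound the performance of arbitrary standard errors.

For autocorrelation-robust tests, Sun et al. (2008) and Lazarus et al. (2021) show that the bias of a variance estimator enters linearly, and they optimize within kernel or series families. Müller and Watson (2022) and Dou (2024) compute numerical efficiency bounds over general procedures from least favourable distributions. We borrow the criterion of Müller and Watson, namely length at a benchmark subject to coverage over a class, and the Lagrangian approach to such bounds.

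The known-variance intervals are those of Donoho (1994) and Armstrong and Kolesár (2018, 2020). Our variational problem is related to the bias-variance frontier of Low (1995), and its rescaling follows Donoho and Low (1992).

Section 2 defines the estimators, Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. The appendices contain the proofs.

## 2. Estimators of $v(x)$

We identify a function with the vector of its values at $X_1,\dots,X_n$, and $|\cdot|$ is the Euclidean norm. Let

$$w_i=\frac{K((X_i-x)/h)}{\sum_jK((X_j-x)/h)},\qquad k_i=\frac{w_i^2}{|w|^2},\qquad \Sigma=\operatorname{diag}(\sigma^2(X_i)).$$

Then $\hat m(x)=w^\top Y$ has conditional variance $V(\sigma)=|w|^2k^\top\sigma^2$.

Up to factors that depend only on the design, the first four estimators of CJL have the form

$$\sum_i\ell_i\{Y_i-\hat m(X_i)\}^2.\tag{2.1}$$

The sandwich estimator $\hat v_{n,1}$ has $\ell=k$. The estimators $\hat v_{n,2}$ and $\hat v_{n,3}$ have $\ell=w$. The doubly smoothed estimator $\hat v_{n,4}$ has $\ell_j=\sum_{i\ne j}k_iw_{ij}$, where $w_{ij}$ are the leave-one-out NW weights at $X_i$. The fifth estimator is a bootstrap version of the first. We modify both the weights and the residuals in (2.1).

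**Weights.** Let $j$ be the largest integer strictly below $\beta$. For $g:\mathbb R^d\to\mathbb R$ put

$$[g]_\beta=\max_{\partial}\sup_{u\ne v}\frac{|\partial g(u)-\partial g(v)|}{|u-v|^{\beta-j}},$$

where $\partial$ ranges over the partial derivatives of order $j$. The set $\mathcal G(\rho)=\{(g(X_i))_{i\le n}:[g]_\beta\le\rho\}$ is convex. It is closed, being the sum of a linear space of polynomials and a compact set. Define

$$\ell(\rho)=\arg\min_{\ell\in\mathcal G(\rho)}|k-\ell|^2,\qquad S_n(\rho)=\max_{\ell\in\mathcal G(\rho)}\{2k^\top\ell-|\ell|^2\}=|k|^2-|k-\ell(\rho)|^2.\tag{2.2}$$

For $\ell=\ell(\rho)$, the projection inequality and the symmetry of $\mathcal G(\rho)$ give

$$\sup_{[g]_\beta\le L}|(k-\ell)^\top g|=D:=\frac L\rho(k-\ell)^\top\ell,\qquad S_n(\rho)=|\ell|^2+\frac{2\rho}{L}D.\tag{2.3}$$

For the sandwich weights $\ell=k$ we set $D=0$.

**Residuals.** Divide the support into small cells, specified in Section 3, and let $M\subset\mathbb R^n$ be the space of cellwise polynomials of a fixed degree. Let $P$ be the orthogonal projection onto $M$, $\Pi=I-P$ and $\hat\epsilon=\Pi Y$. With $\circ$ denoting the entrywise product, put $\hat\sigma^2=(\Pi\circ\Pi)^{-1}(\hat\epsilon\circ\hat\epsilon)$. This bias correction is due to Hartley et al. (1969); see also Cattaneo et al. (2018).

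Let $\hat s^2$ be $\ell^\top\hat\sigma^2$ truncated to $[1/(2\kappa),2\kappa]$, with $\kappa$ as in Assumption 3.3. Our estimator of $v(x)$ is $nh^d|w|^2\hat s^2$.

**Intervals.** The target $\theta$ is either $m(x)$ or the *smoothed target* $w^\top m$. Let $\bar b=\sup_m|w^\top m-\theta|$ be the worst-case bias over the class of means below. For the smoothed target $\bar b=0$.

Fix $\alpha\in(0,1/2)$ and define $G$, $c$ and $\zeta$ by

$$G(u,t)=\Phi(u-t)-\Phi(-u-t),\qquad G(c(t),t)=1-\alpha,\qquad \zeta(t)=c(t)-tc'(t).$$

Thus $c(0)=\zeta(0)=z:=\Phi^{-1}(1-\alpha/2)$. If $\sigma$ were known, the shortest nonrandom half-length would be $\sqrt{V(\sigma)}\,c(t(\sigma))$, where $t(\sigma)=\bar b/\sqrt{V(\sigma)}$. We use $\hat m(x)\pm H_\ell$, where $\hat t=\bar b/(|w|\hat s)$ and

$$H_\ell=|w|\hat s\Big\{c(\hat t)+\tfrac12\zeta(\hat t)D+\tfrac14\big[\zeta(\hat t)^3+\zeta(\hat t)-\hat t^2c''(\hat t)\big]|\ell|^2\Big\}.\tag{2.4}$$

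When $\bar b=D=0$, the braces contain the usual expansion of the Student quantile with $|\ell|^{-2}$ degrees of freedom.

## 3. Main Results

Below, $C$ is a generic constant, $a_n\sim b_n$ means $a_n/b_n\to1$, and

$$\bar K=K^2\Big/\!\int K^2,\qquad r_n=\min\{N^{-1},\,n^{-\beta/(\beta+d)}\}.$$

Probabilities are conditional on the design. All limits hold for almost every design sequence.

**Assumption 3.1.** $K$ is a symmetric probability density that vanishes outside $[-1,1]^d$ and is a polynomial on the part of this cube in each orthant.

**Assumption 3.2.** The $X_i$ are i.i.d. on a closed cube $\mathcal X$, on which $f$ is continuous and positive, and $x$ is an interior point. The bandwidth is nonrandom, $h\to0$, and $n^{-a}N\to\infty$ for some $a>0$.

**Assumption 3.3.** Model (1.1) holds with $m\in\mathcal M$ and $\sigma\in\mathcal V$, where, for given $\gamma,\beta>d/2$, $L_0,L>0$ and $\kappa>1$,

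$$\mathcal M=\{m:|m|\le L_0\text{ on }\mathcal X,\ [m]_\gamma\le L_0\},\qquad 
\mathcal V=\{\sigma:\kappa^{-1}\le\sigma^2\le\kappa\text{ on }\mathcal X,\ [\sigma^2]_\beta\le L\sigma^2(x)\}.$$

**Assumption 3.4.** $\bar b\le|w|$ for all large $n$.

Assumption 3.1 covers the five compactly supported kernels tabulated by CJL and their products. In Assumption 3.3, $m$ and $\sigma^2$ are restrictions to $\mathcal X$ of real functions on $\mathbb R^d$. The smoothness imposed by CJL corresponds to $\gamma=\beta=3$. Assumption 3.4 says that the bias is at most the standard deviation at the benchmark $\sigma\equiv1$. It is vacuous for the smoothed target, and for $m(x)$ it does not require undersmoothing.

To specify the cells, decrease $a$ until $(1-a)\min(\gamma,\beta)>d/2$. Take a cubic grid with a vertex at $x$ and mesh $\delta$, where $h/\delta$ is an integer and $n\delta^d\asymp n^a$. At the boundary of $\mathcal X$, merge incomplete grid intervals with their neighbours, so that all cells are boxes with sides in $[\delta,2\delta]$. The polynomials have degree at most $p$, for a fixed integer $p\ge\max(\gamma,\deg K+\beta)$.

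A sequence of half-lengths $H=H(Y)\ge0$ is **valid** if

$$\inf_{m\in\mathcal M,\,\sigma\in\mathcal V}P_{m,\sigma}(|\hat m(x)-\theta|\le H)\ge1-\alpha-o(r_n).$$

Its **excess length** at $\sigma$, in standard deviations, is

$$e(H,\sigma)=\sup_{m\in\mathcal M}\frac{E_{m,\sigma}H}{\sqrt{V(\sigma)}}-c(t(\sigma)).$$

It is **shift-invariant at $\sigma$** if $H(Y+yu)=H(Y)$ for all $Y$ and all real $y$, for some vector $u$ with $|u-\Sigma w|^2=o(r_n)|w|^2$. When $u=\Sigma w$, this says that $H$ depends only on the component of the data that is independent of $\hat m(x)$. No functional form is imposed, so pretests and data-driven smoothing of the variance are allowed.

The constants in the bounds are

$$\Psi(\lambda)=\int\bar K^2-\inf_{[g]_\beta\le\lambda}\int(\bar K-g)^2,\qquad \Psi_0=\sup_{[g]_\beta\le1}\Big\{2g(0)-\int g^2\Big\},$$

with $\Psi(\infty)=\int\bar K^2$. We set $[\bar K]_\beta=\infty$ if no version of $\bar K$ has a finite seminorm. Finally, let $\zeta_n=\zeta(\bar b/|w|)$ and $\rho_n=L/\zeta_n^2$.

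**Theorem 1.** *Let Assumptions 3.1–3.4 hold.*

*(a) Every valid $H$ that is shift-invariant at $\sigma\equiv1$ satisfies*

$$e(H,1)\ge(1+o(1))\,\tfrac14\zeta_n^3S_n(\rho_n).\tag{3.1}$$

*(b) With $\ell=\ell(\rho_n)$, the half-length $H_\ell$ is valid, is shift-invariant at every $\sigma\in\mathcal V$, and attains equality in (3.1). Moreover $\sup_{\sigma\in\mathcal V}e(H_\ell,\sigma)=O(r_n)$.*

*(c) If $\rho$ stays in a compact subset of $(0,\infty)$, then $S_n(\rho)\sim\Psi(\rho Nh^\beta)/N\asymp r_n$. If also $Nh^\beta\to0$, then*

$$S_n(\rho)\sim\Psi_0\,\rho^{d/(\beta+d)}\{nf(x)\}^{-\beta/(\beta+d)}.$$

**Theorem 2.** *Let Assumptions 3.1–3.4 hold and $LNh^\beta/\zeta_n^2\to\lambda\in(0,\infty]$. Then the sandwich half-length $H_k$ is valid and, uniformly in $\sigma\in\mathcal V$,*

$$e(H_k,\sigma)=\frac{\zeta(t(\sigma))^3}{4N}\int\bar K^2+o(N^{-1}).$$

*(a) $H_k$ attains the bound (3.1) if and only if $\lambda\ge[\bar K]_\beta$.*

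*(b) Let $\lambda=\infty$. Fix $\sigma$ satisfying the inequalities in $\mathcal V$ strictly, with $t(\sigma)\le1$ for large $n$. Every valid $H$ that is shift-invariant at $\sigma$ has $e(H,\sigma)\ge e(H_k,\sigma)-o(N^{-1})$.*

For an arbitrary jointly measurable confidence set, define validity by its coverage of $\theta$, and define excess length by taking $H$ to be half its Lebesgue measure.

**Theorem 3.** *Let Assumptions 3.1–3.3 hold, take the smoothed target, and enlarge the class of means to $\mathcal M+M$. Then Theorems 1 and 2 remain true, and their lower bounds hold for every valid confidence set, with no restriction on centre, shape or invariance. Every valid confidence set also satisfies*

$$\sup_{\sigma\in\mathcal V}e(H,\sigma)\ge(1+o(1))\,\tfrac14z^3S_n(2L/z^2).$$

*The interval (2.4) with $\ell=\ell(2L/z^2)$ is valid and attains equality.*

**Theorem 4.** *Let Assumptions 3.1–3.3 hold, take the smoothed target, and suppose $Nh^{\min(\beta,2)}/\log n\to\infty$. Let $\hat v$ be CJL's estimator $\hat v_{n,4}$. If $\int|u|^2(K-\bar K)\ne0$, it may also be $\hat v_{n,2}$ or $\hat v_{n,3}$. Let $H$ be $\sqrt{\hat v}$ times any factor depending only on the design. If $H$ is valid, then*

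$$\liminf_{n\to\infty} h^{-\min(\beta,2)}e(H,1)>0.$$

The Student interval with $\nu$ degrees of freedom has excess length about $z^3/(4\nu)$. Thus $1/S_n(\rho_n)$ is the largest effective number of degrees of freedom available to a robust standard error. Since (3.1) is evaluated at a constant variance function, estimating $\beta$ or $L$ from the data cannot improve it while validity over $\mathcal V$ is kept.

The $o(r_n)$ allowance in the definition of validity is inessential. By Lemma 4, increasing $D$ by a suitable $o(r_n)$ gives coverage at least $1-\alpha$ for all large $n$, with the same asymptotic excess length.

Lemma 4 also explains why our ranking differs from the ranking by variance. The variance of a variance estimator and its worst-case bias both enter the excess length linearly. At the cross-validation rate $h\asymp n^{-1/(d+4)}$, a second smoothing saves a constant factor on a term of order $N^{-1}$, but creates a bias of order $h^2\asymp N^{-1/2}$. At this rate $Nh^\beta\to\infty$ whenever $\beta<4$, so the sandwich weights are then optimal.

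## 4. Two Examples

Take $d=1$ and the smoothed target, so that $\lambda$ is the limit of $LNh^\beta/z^2$.

For the Epanechnikov kernel and $\beta=2$, we have $\bar K(u)=\frac{15}{16}(1-u^2)_+^2$, $[\bar K]_2=15/2$ and $\int\bar K^2=5/7$. At the 95% level, the sandwich weights are efficient exactly when

$$\lim Lnf(x)h^3\ge7.5z^2\approx28.8.$$

Their excess length is about $1.34/N$.

For the uniform kernel and $\beta=1$, the function $g$ that attains $\Psi(\lambda)$ is explicit.

| Range | $g(u)$ | $\Psi(\lambda)$ |
|---|---|---|
| $\lambda\le1/4$ | $(\sqrt\lambda-\lambda\lvert u\rvert)_+$ | $\frac43\sqrt\lambda-\lambda$ |
| $\lambda\ge1/4$ | $\min\{\frac12,(\frac14+\lambda-\lambda\lvert u\rvert)_+\}$ | $\frac12-\frac1{48\lambda}$ |

To verify this, put $F(u)=\int_{-\infty}^u(\bar K-g)$. Then $F$ has compact support, and $g'=-\lambda\operatorname{sign}F$ wherever $F\neq0$. Integration by parts gives the projection inequality.

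At $\lambda=1/4$, $g$ equals $\bar K*K$, the limiting weight function of $\hat v_{n,4}$. In this example, therefore, double smoothing with a common bandwidth has the optimal weights at exactly one value of $\lambda$. For larger $\lambda$ the second bandwidth should be $h/(4\lambda)$.

## 5. Conclusions

Under Assumptions 3.1–3.4, there is a second-order efficient standard error for the NW estimator. It projects the sandwich weights onto the smoothness class of the variance, and beyond an explicit threshold the projection is unnecessary.

The lower bounds remain valid if coverage is required over a larger family of error laws that contains the Gaussian. Attainment is proved only for Gaussian errors and nonrandom bandwidths. Other error laws would call for skewness and kurtosis corrections, which are not studied here.

## A. Proof of Main Theorems

By a subsequence argument, we may assume that $\rho Nh^\beta$ converges in $[0,\infty]$ for each radius $\rho$ used.

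**Proof of Theorem 1.** Part (c) is Lemma 2(i).

For (a), fix $\eta\in(0,1/2)$ and take $g_n$ from Lemma 2(iii) with $\rho=\rho_n$. Put $\sigma_0\equiv1$ and $\sigma_1^2=1+\zeta_n^2g_n$. Then $[\sigma_1^2]_\beta\le(1-\eta)L$ and $\sigma_1^2\to1$ uniformly, so $\sigma_1\in\mathcal V$ for large $n$. Also $k^\top g_n>0$. Lemma 3 gives

$$e(H,1)\ge\tfrac14\zeta_n^3(2k^\top g_n-|g_n|^2)-o(r_n)\ge\tfrac14\zeta_n^3(1-2\eta)S_n(\rho_n)-o(r_n).$$

Since $\eta$ is arbitrary and $S_n(\rho_n)\asymp r_n$, this proves (a).

For (b), shift invariance holds with $u=P\Sigma w$, by Lemma 1. Equation (2.3) and Lemma 2 verify the conditions of Lemma 4, which gives validity and the uniform bound. Constants have seminorm zero, so (2.3) forces $(k-\ell)^\top1=0$. Hence

$$e(H_\ell,1)=\tfrac14\zeta_n^3|\ell|^2+\tfrac12\zeta_nD+o(r_n)=\tfrac14\zeta_n^3S_n(\rho_n)+o(r_n).\qquad\square$$

**Proof of Theorem 2.** Here $r_n\asymp N^{-1}$ and $N|k|^2\to\int\bar K^2$. Lemma 4 with $\ell=k$ and $D=0$ gives the first assertion.

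By Lemma 2, $NS_n(\rho_n)\to\Psi(\lambda)$. So $H_k$ attains (3.1) exactly when $\Psi(\lambda)=\int\bar K^2$. This always holds for $\lambda=\infty$. For finite $\lambda$, the set $\{g\in L^2:[g]_\beta\le\lambda\}$ is closed in $L^2$, by the compactness fact in the proof of Lemma 2. Equality therefore holds exactly when $[\bar K]_\beta\le\lambda$, which proves (a).

For (b), write $\zeta=\zeta(t(\sigma))$ and take $\sigma_0=\sigma$ and $\sigma_1^2=\sigma^2+\sigma^2(x)\zeta^2g_n$, with $g_n$ from Lemma 2(iii). Now $[g_n]_\beta\to0$, so $\sigma_1\in\mathcal V$ for large $n$. The support of $g_n$ shrinks to $x$. Thus $\sigma_1^2/\sigma^2-1=(1+o(1))\zeta^2g_n$ uniformly, and $V(\sigma_1)/V(\sigma)-1\sim\zeta^2k^\top g_n$. Lemma 3 gives

$$e(H,\sigma)\ge\frac{(1-2\eta)\zeta^3}{4N}\int\bar K^2-o(N^{-1}).$$

Let $\eta\downarrow0$. $\square$

**Proof of Theorem 3.** Adding an element of $M$ to $m$ changes neither $\hat m(x)-\theta$ nor $H_\ell$. The upper bounds are therefore unaffected. The lower bounds extend by the last assertion of Lemma 3.

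Now let $\rho=2L/z^2$, take $g_n$ from Lemma 2(iii), and put

$$\sigma_0^2=1-\tfrac12z^2g_n,\qquad\sigma_1^2=1+\tfrac12z^2g_n.$$

Both belong to $\mathcal V$ for large $n$. Lemma 3 gives $e(H,\sigma_0)\ge\frac14z^3(1-2\eta)S_n(\rho)-o(r_n)$, with $\eta$ arbitrary. Conversely, for $\ell=\ell(\rho)$, Lemma 4 and (2.3) give validity and

$$\sup_\sigma e(H_\ell,\sigma)\le\tfrac14z^3|\ell|^2+zD+o(r_n)=\tfrac14z^3S_n(\rho)+o(r_n).\qquad\square$$

**Proof of Theorem 4.** Take $m=0$ and put $\beta_*=\min(\beta,2)$. Write $H=z_n|w|(Y^\top AY)^{1/2}$, where $A=(I-W)^\top\operatorname{diag}(\ell)(I-W)$, $W$ is the NW smoothing matrix, and $\ell$ is the weight vector in (2.1).

By Lemma 1, the kernel denominators are $(1+o(1))N$ uniformly within distance $O(h)$ of $x$. Hence $\ell$ is a probability vector with $O(N)$ nonzero entries, each $O(1/N)$. The same is true of every row $i$ of $W$ with $\ell_i>0$. It follows that

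$$\|A\|_{\rm op}+\|A\|_F^2=O(1/N),\qquad E_\sigma Y^\top AY=\ell^\top\sigma^2+O(1/N).$$

Furthermore, $h^{-2}\sum_i(\ell_i-k_i)|X_i-x|^2$ has a nonzero limit. This limit is $\int|u|^2K$ for $\hat v_{n,4}$ and $\int|u|^2(K-\bar K)$ otherwise.

If $\beta>2$, let $\sigma^2(u)=1\pm\eta|u-x|^2$. If $\beta\le2$, let $\sigma^2(u)=1\pm\eta h^\beta g((u-x)/h)$, where $g$ is smooth, compactly supported and equal to $|u|^2$ on $[-2,2]^d$. For small fixed $\eta$ and the appropriate sign, $\sigma\in\mathcal V$ and $\ell^\top\sigma^2/k^\top\sigma^2\le1-c_1h^{\beta_*}$ with $c_1>0$.

Under this $\sigma$, write $Y=Y^\circ+vT$, where $T=w^\top Y/\sqrt{V(\sigma)}$ and $v=\Sigma w/\sqrt{V(\sigma)}$. Then $T$ is standard normal and independent of $Y^\circ$, and $|v|^2\le\kappa$. We have

$$Y^\top AY-Y^{\circ\top}AY^\circ=2Tv^\top AY^\circ+T^2v^\top Av,$$

where $v^\top AY^\circ$ is centred normal with standard deviation $O(1/N)$. The difference has nonnegative mean and is at most $C\log n/N$ with probability $1-O(1/n)$.

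Condition on $Y^\circ$ and apply Jensen's inequality to the concave function $y\mapsto G(z_n\sqrt y,0)$. The coverage is at most

$$G\big(z_n\{1-c_1h^{\beta_*}+C\log n/N\}^{1/2},0\big)+O(1/n).$$

Validity therefore requires $z_n\ge z+c_2h^{\beta_*}$ for some $c_2>0$ and all large $n$. Finally, $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$ for $y\ge0$, so $E(Y^\top AY)^{1/2}\ge1-O(1/N)$ at $\sigma\equiv1$. The result follows. $\square$

## B. Auxiliary Lemmas

**Lemma 1.** *Almost surely, each cell contains $(1+o(1))\,n\int_{\rm cell}f$ design points, uniformly over cells, and $\max_{i,j}|P_{ij}|=O(n^{-a})$. Uniformly over $\mathcal M$ and $\mathcal V$,*

$$\max_i(\Pi m)_i^2=o(1/n),\qquad|\Pi\Sigma w|^2=o(1/n)|w|^2.$$

**Proof.** Rescale each cell to the unit cube and form the Gram matrix of the monomials at its design points. By Bernstein's inequality, an entry differs from its mean by more than $n^{2a/3}$ with probability at most $2\exp(-n^{a/3}/C)$. There are $O(n)$ cells, so the Borel-Cantelli lemma applies. It gives the cell counts and a lower bound $n^a/C$ on the eigenvalues of the Gram matrices. The bound on $P_{ij}$ follows. Since $P$ is block diagonal with blocks of size $O(n^a)$, its absolute row sums are bounded.

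On each cell, $m$ differs from a Taylor polynomial by $O(\delta^\gamma)$, and $\sigma^2$ differs from one by $O(\delta^\beta)$. The product of the latter cellwise polynomial with $w$ belongs to $M$, by Assumption 3.1 and the choice of grid. Finally, $\delta^{2\min(\gamma,\beta)}=o(1/n)$. $\square$

Since $\delta/h\to0$, the cell counts justify all Riemann sum approximations at scales of order $h$ or larger. Note also that $1/n=O(r_n)$.

**Lemma 2.** *Let $\rho$ stay in a compact subset of $(0,\infty)$ and let $\lambda_n=\rho Nh^\beta\to\lambda\in[0,\infty]$.*

*(i) Theorem 1(c) holds. If $\lambda>0$, then $NS_n(\rho)\to\Psi(\lambda)$.*

*(ii) For every $\eta>0$, $\sum_{|X_i-x|>\eta}\ell_i(\rho)^2=o(r_n)$.*

*(iii) For every $\eta\in(0,1/2)$ there are functions $g_n$ such that, for large $n$,*

$$[g_n]_\beta\le(1-\eta)\rho,\qquad \sup_u|g_n(u)|+|g_n|^2=O(r_n),\qquad2k^\top g_n-|g_n|^2\ge(1-2\eta)S_n(\rho).$$

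*If $\lambda=\infty$, they can be chosen with $[g_n]_\beta\to0$ and support within $O(h)$ of $x$.*

**Proof.** *The case $\lambda=\infty$.* We have $S_n\le|k|^2\sim N^{-1}\int\bar K^2$. For smooth, compactly supported $g$, the function $g_n=g((\cdot-x)/h)/N$ has seminorm tending to zero, and

$$N(2k^\top g_n-|g_n|^2)\to2\int\bar Kg-\int g^2.$$

Letting $g$ approach $\bar K$ in $L^2$ proves (iii), and shows that $NS_n$ and $\Psi(\lambda_n)$ both tend to $\int\bar K^2$. Then $|k-\ell(\rho)|^2=o(1/N)$, which gives (ii).

*The case $\lambda<\infty$.* Put

$$h_*=\{\rho nf(x)\}^{-1/(\beta+d)},\qquad N_*=nf(x)h_*^d\asymp1/r_n,\qquad \tau_n=h/h_*=\lambda_n^{1/(\beta+d)}\to\tau.$$

Let $\pi_n$ and $\mu_n$ place masses $k_i$ and $1/N_*$, respectively, at $(X_i-x)/h_*$. Substituting $g((\cdot-x)/h_*)/N_*$ in (2.2) gives

$$N_*S_n(\rho)=\sup_{[g]_\beta\le1}\Big\{2\int g\,d\pi_n-\int g^2d\mu_n\Big\}.\tag{B.1}$$

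The measures $\mu_n$ converge vaguely to Lebesgue measure. The $\pi_n$ are supported in a fixed ball and converge weakly to the law $\pi^\tau$ of $\tau U$, where $U$ has density $\bar K$. Let $J(\tau)$ be the supremum in (B.1) for these limit measures. A small multiple of a bump function shows that $J(\tau)>0$. We claim that (B.1) converges to $J(\tau)$.

We use the following compactness fact. If $[g]_\beta\le1$, then $g$ differs from its Taylor polynomial $p_g$ at zero by at most $C|u|^\beta$. Equivalence of norms on polynomials gives, for large $n$,

$$\int_{|u|\le1}g^2d\mu_n\ge\|p_g\|^2/C-C,\qquad\Big|\int g\,d\pi_n\Big|\le C(1+\|p_g\|),$$

and likewise for the limit measures. The suprema are therefore bounded. Moreover, any sequence with nonnegative objective, or with bounded $L^2$ norm, has bounded $p_g$. By the Arzelà-Ascoli theorem it has a subsequence that converges locally uniformly to a function of seminorm at most one.

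The same argument at other centres shows that an $L^2$ function $g$ with $[g]_\beta\le1$ has bounded derivatives of all orders below $\beta$. Let $0\le\chi\le1$ be a smooth, compactly supported cutoff equal to one near zero. Leibniz's rule gives $[g\chi(\cdot/A)]_\beta\le1+o(1)$ as $A\to\infty$. Hence compactly supported functions suffice in the definition of $J(\tau)$, and $\liminf N_*S_n\ge J(\tau)$.

Conversely, let $\tilde g_n$ attain (B.1) up to $o(1)$, and pass to a locally uniform limit $g$. For every $A$,

$$\limsup_n\Big\{N_*S_n+\int_{|u|>A}\tilde g_n^2d\mu_n\Big\}\le2\int g\,d\pi^\tau-\int_{|u|\le A}g^2.$$

As $A\to\infty$, the right side decreases to at most $J(\tau)$. This proves the claim. Applied to the exact maximizers, it also proves (ii), because $h_*\to0$.

For (iii), take a compactly supported $g$ with $[g]_\beta\le1$ and limiting objective above $(1-\eta)J(\tau)$. Put $g_n=(1-\eta)g((\cdot-x)/h_*)/N_*$ and use the concavity of the objective.

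Finally, the same convergence argument with $\pi^{\tau_n}$ and Lebesgue measure gives $J(\tau_n)\to J(\tau)$. A change of variables gives $\Psi(\lambda_n)=\tau_n^dJ(\tau_n)$, while $N/N_*=\tau_n^d$ and $J(0)=\Psi_0$. This proves (i). $\square$

The remaining lemmas use two elementary facts. First, $G_u=2\phi(u)e^{-t^2/2}\cosh(ut)$, so that

$$-G_{uu}/G_u=u-t\tanh(ut),\qquad c'(t)=\tanh(tc(t)).\tag{B.2}$$

Thus $-G_{uu}/G_u=\zeta(t)$ at $u=c(t)$, and $\zeta(t)>0$ because $c(t)>|t|$. For $|t|\le1$, $G$ is strictly concave in $u\ge0$.

Second, let $Q$ have orthonormal columns with $|Q^\top\Sigma w|^2=o(r_n)|w|^2$, and put $R=Q^\top\epsilon$. Gaussian regression gives

$$w^\top\epsilon/\sqrt{V(\sigma)}=\xi+(1-E\xi^2)^{1/2}Z,$$

where $\xi$ is linear in $R$, $Z$ is standard normal and independent of $R$, and $E\xi^2\le\kappa^2|Q^\top\Sigma w|^2/|w|^2=o(r_n)$. Replacing the coefficient of $Z$ by one changes probabilities by $O(E\xi^2)$. Hence, uniformly in $t$ and in functions $U\ge0$ of $R$,

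$$P\big(|t+w^\top\epsilon/\sqrt{V(\sigma)}|\le U\big)=EG(U,t+\xi)+o(r_n).\tag{B.3}$$

**Lemma 3.** *Let $\sigma_0,\sigma_1\in\mathcal V$, possibly depending on $n$, satisfy $\sigma_1^2=\sigma_0^2(1+g)$ with $\max_i|g_i|+|g|^2=O(r_n)$. Suppose $V(\sigma_1)\ge V(\sigma_0)$ and $t(\sigma_0)\le1$, and put $\zeta=\zeta(t(\sigma_0))$. If $H$ is valid and shift-invariant at $\sigma_0$, then*

$$e(H,\sigma_0)\ge\frac\zeta2\Big(\frac{V(\sigma_1)}{V(\sigma_0)}-1\Big)-\frac{|g|^2}{4\zeta}-o(r_n).$$

*In the setting of Theorem 3, this holds for every valid confidence set.*

**Proof.** Subscripts 0 and 1 refer to $\sigma_0$ and $\sigma_1$. Since $\mathcal M$ is symmetric, we can fix $m\in\mathcal M$ whose bias $w^\top m-\theta$ is nonnegative and within $|w|/n^2$ of $\bar b$. Let $t_1\in[0,1]$ be this bias divided by $\sqrt{V_1}$.

Let $u$ be the direction of invariance, and let the columns of $Q$ be an orthonormal basis of $u^\perp$. With $m$ fixed, $U=H/\sqrt{V_1}$ is a function of $R=Q^\top\epsilon$. Also $|Q^\top\Sigma_1w|\le|\Sigma_1w-u|=o(r_n^{1/2})|w|$. Validity and (B.3), both at $\sigma_1$, give

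$$E_0[\Lambda\,G(U,t_1+\xi)]\ge1-\alpha-o(r_n),\tag{B.4}$$

where $\Lambda$ is the likelihood ratio of $R$ under $\sigma_1$ against $\sigma_0$. Under $\sigma_0$ we still have $E_0\xi=0$ and $E_0\xi^2=o(r_n)$.

*Moments of $\Lambda$.* Put $\Omega_j=Q^\top\Sigma_jQ$ and $\Delta=\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}-I$. Then $\Delta=B^\top\operatorname{diag}(g)B$, where $B=\Sigma_0^{1/2}Q\Omega_0^{-1/2}$ has orthonormal columns. So $\|\Delta\|_F\le|g|$. For $j=0,\dots,4$, Gaussian integration gives

$$\begin{aligned}E_0\Lambda^j&=\det(I+\Delta)^{-(j-1)/2}\det(I-(j-1)\Delta)^{-1/2}\\&=1+\tfrac14j(j-1)\operatorname{tr}\Delta^2+\tfrac16j(j-1)(j-2)\operatorname{tr}\Delta^3+O(r_n^2).\end{aligned}$$

The fourth difference of a cubic in $j$ vanishes, so $E_0(\Lambda-1)^4=O(r_n^2)$. Therefore

$$E_0(\Lambda-1)^2\le\tfrac12|g|^2+O(r_n^2),\qquad E_0|\Lambda-1|^3=O(r_n^{3/2}).\tag{B.5}$$

*The Lagrangian.* Put $G_*=G_u(c(t_1),t_1)$ and, for $y\ge0$,

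$$\psi(y,t)=\inf_{v\ge0}\big[v-y\{G(v,t)-1+\alpha\}/G_*\big].$$

At $(y,t)=(1,t_1)$, (B.2) shows that the function being minimized is strictly convex. Its minimizer is $c(t_1)$, where its second derivative is $\zeta(t_1)>0$. By coercivity and the implicit function theorem, the minimizer is unique and smooth in a neighbourhood of $(1,t_1)$, uniformly in $t_1\in[0,1]$.

The first-order condition $yG_u=G_*$ shows that the derivative of the minimizer in $y$ is $1/\zeta(t_1)$ at $(1,t_1)$. At that point, therefore,

$$\psi=c(t_1),\qquad\psi_y=0,\qquad\psi_{yy}=-1/\zeta(t_1).$$

Use Taylor's theorem inside the neighbourhood and the bound $\psi\ge-y/G_*$ outside it. For all $y\ge0$ and real $\xi$ we obtain

$$\psi(y,t_1+\xi)\ge c(t_1)+\psi_t(1,t_1)\xi-\frac{(y-1)^2}{2\zeta(t_1)}-C\big(\xi^2+|\xi||y-1|+|y-1|^3\big).$$

By (B.4), (B.5) and the Cauchy-Schwarz inequality,

$$E_0U\ge E_0\psi(\Lambda,t_1+\xi)-o(r_n)\ge c(t_1)-\frac{|g|^2}{4\zeta}-o(r_n).$$

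The derivative of $s\mapsto s\,c(\bar b/s)$ is $\zeta(\bar b/s)$, and $V_1/V_0-1=O(r_n)$. Multiplying the last display by $\sqrt{V_1/V_0}$ and expanding proves the first assertion.

*Arbitrary confidence sets.* We use the averaging device of Hunt and Stein. Let $u$ be the unit vector along $P\Sigma_0w$, define $Q$ and $R$ as above, and consider the means $m=yu\in M$. The data are equivalent to $(y+u^\top\epsilon,R)$. A confidence set $\mathcal C$ covers $\theta$ exactly when $w^\top\epsilon$ belongs to $\mathcal D(y+u^\top\epsilon,R):=\hat m(x)-\mathcal C$. Put $U=\min\{\operatorname{Leb}(\mathcal D)/(2\sqrt{V_1}),n\}$.

Average the coverage under $\sigma_1$, and the mean of $U$ under $\sigma_0$, over $y\in[-A,A]$. For fixed $n$, replacing $y+u^\top\epsilon$ by $y$ changes each average by $O(1/A)$. Choose $A$ so that these errors are $o(r_n)$.

After the replacement, $y$ is an independent randomization. Given $(y,R)$, the variable $w^\top\epsilon$ is normal, and among sets of a given measure an interval centred at its mean has the largest probability. Hence $E_1G(U,0)\ge1-\alpha-o(r_n)$, the truncation of $U$ costing at most $1-G(n,0)$. This is (B.4) with $t_1=\xi=0$, and the Lagrangian argument applies unchanged. $\square$

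**Lemma 4.** *Suppose $|\ell|^2+D=O(r_n)$, $D\ge\sup_{[g]_\beta\le L}|(k-\ell)^\top g|$, and $\ell$ has the localization property of Lemma 2(ii). Put $b_\sigma=(\ell-k)^\top\sigma^2/\sigma^2(x)\in[-D,D]$, $t=t(\sigma)$ and $\zeta=\zeta(t)$. Then, uniformly over $\mathcal M\times\mathcal V$,*

$$\frac{E_{m,\sigma}H_\ell}{\sqrt{V(\sigma)}}-c(t)=\tfrac14\zeta^3|\ell|^2+\tfrac12\zeta(D+b_\sigma)+o(r_n),$$

$$P_{m,\sigma}(|\hat m(x)-\theta|\le H_\ell)\ge1-\alpha+\tfrac12G_u(c(t),t)\,\zeta\,(D+b_\sigma)-o(r_n).$$

*In particular, $H_\ell$ is valid.*

**Proof.** We have $\Pi\circ\Pi=I-2\operatorname{diag}(P_{ii})+P\circ P$, and row $i$ of $P\circ P$ sums to $P_{ii}$. By Lemma 1, $\|\Pi\circ\Pi-I\|_{\rm op}\to0$. Thus $\ell^\top\hat\sigma^2=\sum_i\tilde\ell_i\hat\epsilon_i^2$, where $\tilde\ell=(\Pi\circ\Pi)^{-1}\ell$ and $|\tilde\ell-\ell|=o(|\ell|)$.

Put $A=\Pi\operatorname{diag}(\tilde\ell)\Pi$, so that

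$$\ell^\top\hat\sigma^2=\epsilon^\top A\epsilon+2m^\top A\epsilon+m^\top Am.$$

By Lemma 1, the last term is bounded in absolute value by $o(1/n)\sqrt n\,|\tilde\ell|=o(r_n)$. The middle term has mean zero and variance $o(1/n)|\tilde\ell|^2$. The first term has mean exactly $\ell^\top\sigma^2$. Moreover,

$$\|A-\operatorname{diag}(\tilde\ell)\|_F\le2\|P\operatorname{diag}(\tilde\ell)\|_F\le2\max_iP_{ii}^{1/2}|\tilde\ell|=o(r_n^{1/2}),$$

so its variance is $2\sum_i\ell_i^2\sigma^4(X_i)+o(r_n)$.

The functions $\sigma^2$ are bounded on $\mathcal X$ and have bounded seminorms. They are therefore equicontinuous at $x$. By localization, $q=\ell^\top\hat\sigma^2/k^\top\sigma^2-1$ satisfies

$$Eq=b_\sigma+o(r_n),\qquad Eq^2=2|\ell|^2+o(r_n),\qquad E|q|^3=O(r_n^{3/2}).$$

The last bound uses $\|q\|_3\le2\|q\|_2$, which holds for polynomials of degree at most two in a Gaussian vector (Janson, 1997, Theorem 5.10).

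Let $U=H_\ell/\sqrt{V(\sigma)}$. It is bounded, $t\le\sqrt\kappa$, and the truncation of $\hat s^2$ is inactive when $|q|\le1/2$. Taylor's theorem applied to (2.4) gives

$$U-c(t)=\tfrac12\zeta q+\tfrac18\{t^2c''(t)-\zeta\}q^2+\tfrac12\zeta D+\tfrac14\{\zeta^3+\zeta-t^2c''(t)\}|\ell|^2+O(|q|^3+r_n|q|).$$

Taking expectations proves the first assertion. We also have $|U-c(t)|\le C(|q|+r_n)$ and $|U-c(t)-\zeta q/2|\le C(q^2+r_n)$. Hence

$$E\{U-c(t)\}^2=\tfrac12\zeta^2|\ell|^2+o(r_n),\qquad E|U-c(t)|^3=o(r_n).$$

Expanding $G$ and using (B.2),

$$\begin{aligned}EG(U,t)&=1-\alpha+G_u(c(t),t)\big[E\{U-c(t)\}-\tfrac12\zeta E\{U-c(t)\}^2\big]+o(r_n)\\&=1-\alpha+\tfrac12G_u(c(t),t)\,\zeta\,(D+b_\sigma)+o(r_n).\end{aligned}$$

It remains to compare this with the coverage. Let $t_m=(w^\top m-\theta)/\sqrt{V(\sigma)}$, so that $|t_m|\le t$. By Lemma 1, (B.3) applies with $QQ^\top=\Pi$. The coverage is therefore

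$$EG(U,t_m)+E[G_t(U,t_m)\xi]+o(r_n).$$

Since $E\xi=0$, we may subtract the constant $G_t(c(t),t_m)$ from $G_t(U,t_m)$ in the middle term. Its absolute value is then at most $C\|U-c(t)\|_2\|\xi\|_2=o(r_n)$. Finally, $G(U,t_m)\ge G(U,t)$. $\square$
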